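\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\err}{\operatorname{err}}

\begin{document}
\title{The Terrace Mechanisms: Unbiased, Bounded and Optimally Accurate Differential Privacy on Every Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Terrace mechanisms release the mean of $n$ records from an arbitrary compact domain in $\R^d$ with $(\epsilon,0)$-differential privacy and no bias. Their output always lies in a fixed copy of the convex hull of the domain, enlarged by a factor of $1+O(d/(\epsilon n))$. We prove that this order is optimal in the worst case for all $n$, $d$ and $\epsilon\le d$. This determines how closely the output range can match the input range, a question raised with the Podium mechanism. Our main result is that, for $\epsilon\le1$, such a range costs only a constant factor in accuracy. For every domain, every norm and every additive noise mechanism, the balanced Terrace mechanism matches the error of that mechanism up to a universal constant. For large $n$ it is therefore within a universal constant of \emph{all} $\epsilon$-differentially private mechanisms, including biased and unbounded ones.
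\end{abstract}

\section{Introduction}
The oldest way to make a mean differentially private is to add noise that does not depend on the data. The Laplace~\cite{dwork}, Staircase~\cite{staircase} and $K$-norm~\cite{ht} mechanisms all do this. They are unbiased and accurate, but their noise must have unbounded support, so they return impossible answers. An average age may be negative, a second-moment matrix may be indefinite, and a collection of marginal tables may describe no population at all.

The usual repair is to project the answer onto the set $K$ of possible means. This keeps privacy, but it creates a bias that depends on the confidential data~\cite{zhu,mcglinchey}. Requiring a release to come from nonnegative microdata is also known to cost accuracy~\cite{abowd}.

Pihur's Podium mechanism~\cite{podium}, like the Piecewise mechanism~\cite{wang}, takes another route for a single number in an interval. Its noise changes shape with the input, so that the output is unbiased and stays in an interval only $m$ times as long. Pihur calls $m$ the \emph{margin}. He asks whether the two ranges can coincide, and observes that unbiasedness forces $m>1$. The variance of such one-record mechanisms has been studied closely, on intervals~\cite{baek,park} and on balls and spheres~\cite{djw,aft}. Bounded unbiased mechanisms have also been built for a scalar query in the central model~\cite{zhang}.

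To our knowledge, two basic questions have remained unanswered. How small can the margin be for $n$ records from a general domain? And must a small margin be paid for in accuracy? Scalar mechanisms do not settle either one. Applied coordinate by coordinate they confine the output to a box, whereas $K$ may be curved or have exponentially many facets. Applied record by record they have error of order $1/\sqrt n$, whereas additive noise achieves $1/n$.

We answer both questions with a plain and a balanced Terrace mechanism. Throughout, $C$ denotes universal constants.
\begin{enumerate}
\item On every domain and for all $n$ and $\epsilon$, the plain mechanism is unbiased with margin at most $1+e(d+1)/(\epsilon n)$ (Theorem~\ref{th:plain}).
\item For all $n$, $d$ and $\epsilon\le d$, some domain requires margin at least $1+d/(500\epsilon n)$. For small $\epsilon$ and large $d$, the constant $e$ above cannot be lowered below $2$ (Theorem~\ref{th:lower}).
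\item For $\epsilon\le1$, \emph{any} additive noise mechanism can be converted into an unbiased $\epsilon$-differentially private mechanism with margin $1+Cd/(\epsilon n)$ and at most $C$ times the error, in any prescribed norm (Theorem~\ref{th:main}). For large $n$ this error is optimal up to a universal constant, separately for each domain and norm (Theorem~\ref{th:opt}).
\end{enumerate}
In terms of synthetic data, the third statement reads as follows. For any $d$ linear statistics, one can privately release a dataset with nonnegative weights whose expected totals are exactly those of the true data plus a \emph{public} dummy dataset of weight $O(d/\epsilon)$. Subtracting the dummy totals leaves unbiased estimates with optimal error. Some bias is the price of a valid output, but it need not depend on the data.

Both mechanisms delete real records and add fake ones, since neither operation can produce an impossible answer. This combination of subsampling~\cite{kasi} and one-sided noise has been used for histograms by Murakami, Sei and Eriguchi~\cite{murakami}. Its drawback is the sampling error. We remove that error by deleting records through a balanced martingale, in the spirit of the cube method~\cite{cube} and of repeated halving~\cite{thinning}. Sampling that depends on the data can destroy privacy amplification~\cite{bun}, and the main work is to build a martingale that keeps it, with no logarithmic loss.

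Section II gives the definitions. Section III derives the plain mechanism and the ingredients of the balanced one, and Section IV shows how to sample from the latter. Privacy and accuracy are proved in Sections V and VI. Section VII contains the lower bounds.

\section{Background}
Let $\X\subset\R^d$ be compact, with convex hull $K$. After passing to the affine hull we may assume that $K$ has nonempty interior. The domain may be finite, and it need not be symmetric. For a workload of linear queries, $\X$ is the set of answer vectors of single records. A dataset is $S=(x_1,\dots,x_n)\in\X^n$, with mean $\bar x$. We write $\theta=e^\epsilon-1$.

\begin{definition}[$\epsilon$-differential privacy]
Two datasets are neighbors if they differ in one record. A mechanism $\M$ is $\epsilon$-differentially private ($\epsilon$-DP) if $P(\M(S)\in A)\le e^\epsilon P(\M(S')\in A)$ for all neighbors $S,S'$ and Borel sets $A$.
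\end{definition}
The case $n=1$ is the local model.

\begin{definition}[Margin]
A mechanism is unbiased if $E\M(S)=\bar x$ for every $S$. It has margin $m>0$ if there is a fixed vector $y_0$ such that $\M(S)\in y_0+mK$ almost surely for every $S$.
\end{definition}

A small margin is equivalent to having equal input and output ranges with a small, publicly known shrinkage.

\begin{lemma}[Equal Ranges]\label{lem:range}
Let $\M$ be unbiased with margin $m$, and put $a=n(m-1)$. Then $a\ge0$, and there is a point $c\in K$ such that $Y=(\M(S)-y_0)/m$ satisfies
\begin{equation}\label{eq:shrink}
Y\in K,\qquad EY=\frac{x_1+\dots+x_n+ac}{n+a}\qquad\text{for every }S.
\end{equation}
Conversely, an affine image of any $Y$ satisfying \eqref{eq:shrink} is unbiased with margin $1+a/n$.
\end{lemma}
\begin{proof}
Taking expectations at constant datasets gives $K\subset y_0+mK$. Hence $m\ge1$, and the map $x\mapsto(x-y_0)/m$ sends $K$ into itself. Let $c\in K$ be a fixed point. Then $y_0=(1-m)c$, which gives \eqref{eq:shrink}. For the converse, output $((n+a)Y-ac)/n$.
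\end{proof}

Fix any norm $\|\cdot\|$ on $\R^d$ and any $p\in[1,\infty)$. Let $\Delta$ be the diameter of $\X$ in this norm. For a random vector $W$ write
$$
\err(W)=(E\|W\|^p)^{1/p}.
$$
The \emph{error} of $\M$ is $\sup_S\err(\M(S)-\bar x)$.

\begin{definition}[Additive Noise]
A random vector $Z$ is an $\epsilon$-noise if $P(Z+v\in A)\le e^\epsilon P(Z\in A)$ for all $v\in\X-\X$ and Borel sets $A$. The mechanism $\bar x+Z/n$ is then $\epsilon$-DP and has error $\err(Z)/n$.
\end{definition}
We do not assume that $Z$ is symmetric or log-concave, or that it has a density.

\section{The Terrace Mechanisms}

\subsection{Deriving the plain Terrace distribution}
Fix a real number $N>0$. For each $I\subset\{1,\dots,n\}$ with $|I|<N$, define a terrace
$$
K_I=\sum_{i\in I}x_i+(N-|I|)K\ \subset\ NK.
$$
The plain Terrace distribution stacks these sets. Its density is
\begin{equation}\label{eq:plain}
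\frac{1}{\Phi(N)\operatorname{vol}K}\sum_{|I|<N}\theta^{|I|}\,\mathbf 1[y\in K_I],
\qquad
\Phi(N)=\sum_{0\le j<N}\binom nj\theta^j(N-j)^d .
\end{equation}
To sample $y$, draw $j$ with probability proportional to the $j$th term of $\Phi(N)$, then a uniform set $I$ of size $j$, then a uniform point of $K_I$. Let $\kappa(N)=Ej$, which does not depend on the data, and let $c$ be the centroid of $K$. Then $Ey=\kappa\bar x+(N-\kappa)c$. When $\kappa>0$, the plain Terrace mechanism outputs
$$
\big(y-(N-\kappa)c\big)/\kappa ,
$$
which is unbiased with margin $N/\kappa$. For $n=d=1$ and $N>1$, the density \eqref{eq:plain} has two levels and a sliding step, and we recover the Podium family.

\begin{theorem}[Margin of the Plain Mechanism]\label{th:plain}
For every $\X$, $n$ and $\epsilon>0$, the plain Terrace mechanism is $\epsilon$-DP. For some $N$ depending only on $n,d,\epsilon$, its margin is at most
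$$
1+\frac{e(d+1)}{\epsilon n}.
$$
\end{theorem}
\begin{proof}
Fix a record $i$. Convexity gives $K_{I\cup\{i\}}\subset K_I$ whenever $i\notin I$ and $|I|+1<N$. So the terms of \eqref{eq:plain} with $i\in I$ total at most $\theta$ times the terms with $i\notin I$. The latter do not depend on $x_i$. Changing $x_i$ therefore changes the density by a factor of at most $1+\theta=e^\epsilon$.

We find $N$ by averaging. Let $\lambda>0$ and $u=\theta e^{-\lambda}$. Termwise integration gives
\begin{align*}
\int_0^\infty e^{-\lambda N}\Phi(N)\,(N-\kappa(N))\,dN&=(1+u)^n\,\frac{(d+1)!}{\lambda^{d+2}},\\
\int_0^\infty e^{-\lambda N}\Phi(N)\,\kappa(N)\,dN&=nu(1+u)^{n-1}\,\frac{d!}{\lambda^{d+1}} .
\end{align*}
Since $\Phi>0$ and $N-\kappa>0$, some $N$ has $\kappa>0$ and
$$
\frac N\kappa-1\le\frac{d+1}{n}\cdot\frac{1+1/u}{\lambda}.
$$
If $\epsilon\ge1$, take $\lambda=\epsilon$. Then $u\ge1-e^{-1}$ and $1+1/u<e$. If $\epsilon<1$, take $\lambda=1$. From $\theta\ge\epsilon+\epsilon^2/2+\epsilon^3/6$ we get $1/\epsilon-1/\theta\ge2/5>1/e$, and so $1+1/u=1+e/\theta\le e/\epsilon$.
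\end{proof}

The plain mechanism has the error of a random subsample. The balanced mechanism avoids this error by using a given additive noise as a guide. From here through Section VI, we assume that $0<\epsilon\le1$ and that $Z$ is an $\epsilon$-noise with $\sigma=\err(Z)<\infty$.

\subsection{Parameterization of the balanced mechanism}
We first lower the privacy budget of $Z$ by a constant factor. Rescaling alone does not do this for Staircase or lattice noise.

\begin{lemma}[Lowering the Budget]\label{lem:noise}
(a) $\sigma\ge p\Delta/(9\epsilon)$.

(b) For every $\beta\in(0,1)$ there is a $\beta\epsilon$-noise $\tilde Z$ with a positive continuous density and $\err(\tilde Z)\le C_\beta\sigma$, where $C_\beta$ depends only on $\beta$.
\end{lemma}
\begin{proof}
(a) Take $v\in\X-\X$ with $\|v\|=\Delta$, and let $j=\lceil p/\epsilon\rceil$. Then $\err(Z+jv)\le e^{j\epsilon/p}\sigma\le e^2\sigma$. The triangle inequality gives $j\Delta\le(1+e^2)\sigma\le9\sigma$.

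(b) Add a small independent Gaussian to $Z$. This at most doubles the error and gives an $\epsilon$-noise with a positive, bounded, continuous density $\phi$. Let $Z_1,Z_2,Z_3$ be independent with density $\phi$, and let $F$ be the density of $2Z_1+Z_2+Z_3$.

Let $T$ denote translation of a function by $v\in\X-\X$. The summand $2Z_1$ gives $T^2F\ge e^{-\epsilon}F$. We also have $|(T-\cosh\epsilon)\phi|\le(\sinh\epsilon)\phi$. Applying this to the other two convolution factors gives $(T-\cosh\epsilon)^2F\le(\sinh^2\epsilon)F$. Hence
$$
2(\cosh\epsilon)\,TF=\big[T^2+\cosh^2\epsilon-(T-\cosh\epsilon)^2\big]F\ge(1+e^{-\epsilon})F .
$$
This says that $TF\ge e^{-\epsilon'}F$, where
$$
\epsilon'=\epsilon-\int_\epsilon^{2\epsilon}\frac{ds}{1+e^s}\le\frac89\,\epsilon .
$$
The same holds for $-v$. Thus $2Z_1+Z_2+Z_3$ is an $(8\epsilon/9)$-noise, and its error is at most $4\err(Z_1)$. Repeat this step $\lceil\log_{9/8}(1/\beta)\rceil$ times.
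\end{proof}

Let $k=8^J$ be the smallest power of $8$ with $k\ge72/\epsilon$, and set
$$
\delta=\frac1{40k},\qquad\text{so that}\qquad \delta>\frac{\epsilon}{23040}.
$$
Translate the domain so that $0\in\X$. Give each record a counting coordinate by writing $\hat x=(1,x)\in\R^{d+1}$, and let $\tau(\cdot)$ denote that first coordinate. The totals of datasets with nonnegative weights form the convex cone
$$
\cone=\{(s,su):s\ge0,\ u\in K\}.
$$
Extend the norm, and with it $\err$, by $\|(s,y)\|=\Delta|s|+\|y\|$.

Let $\hat Z=(Z_0,\tilde Z)$, where $\tilde Z$ is a $(\delta/2)$-noise from Lemma~\ref{lem:noise} and $Z_0$ is an independent Laplace variable of scale $2/\delta$. The density $f$ of $\hat Z$ is positive, and
\begin{equation}\label{eq:f}
e^{-\delta}f(z)\le f(z\pm\hat x)\le e^\delta f(z)\qquad(z\in\R^{d+1},\ x\in\X).
\end{equation}
Since $(E|Z_0|^p)^{1/p}\le2p/\delta$, both parts of Lemma~\ref{lem:noise} give
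\begin{equation}\label{eq:sigma}
\hat\sigma:=\err(\hat Z)\le C\sigma,\qquad E|\tau(\hat Z)|=2/\delta .
\end{equation}
Finally, let $g=f*f$ be the density of the sum of two independent copies of $\hat Z$.

\subsection{Deriving the dummy distribution}
The fake records must have a total that lies in $\cone$, has small weight, and fluctuates no more than $\hat Z$ does. We obtain its law as a posterior distribution.

\begin{lemma}[One-Sided Noise]\label{lem:dummy}
There is a random vector $U\in\cone$ with density $h$ and mean $\mu\in\cone$ such that
\begin{equation}\label{eq:h}
h(y-\hat x)\le e^{2\delta}h(y)\qquad(y\in\R^{d+1},\ x\in\X),
\end{equation}
and
$$
\tau(\mu)\le\frac{4(d+1)}\delta,\qquad\err(U-\mu)\le8\hat\sigma,\qquad E|\tau(U-\mu)|\le\frac{16}\delta .
$$
\end{lemma}
\begin{proof}
Let $U_0$ have density proportional to $e^{-\delta\tau(y)}\mathbf 1[y\in\cone]$. The section of $\cone$ at height $s$ has volume $s^d\operatorname{vol}K$, so $\tau(U_0)$ is a Gamma variable with mean $(d+1)/\delta$. Let $\zeta=U_0+\hat Z$, with independent summands. Given $\zeta$, the density of $U_0$ is proportional to
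$$
e^{-\delta\tau(y)}\,f(\zeta-y)\,\mathbf 1[y\in\cone].
$$
For every $\zeta$ this density satisfies \eqref{eq:h}, by \eqref{eq:f} and because $y-\hat x\in\cone$ implies $y\in\cone$.

Let $\mu_\zeta=E[U_0\mid\zeta]\in\cone$. Then $U_0-\mu_\zeta=E[\hat Z\mid\zeta]-\hat Z$, and Jensen's inequality gives
$$
\err(U_0-\mu_\zeta)\le2\hat\sigma,\qquad E|\tau(U_0-\mu_\zeta)|\le4/\delta .
$$
Consider the three nonnegative functions of $\zeta$ given by $\tau(\mu_\zeta)$, $E[\|U_0-\mu_\zeta\|^p\mid\zeta]$ and $E[|\tau(U_0-\mu_\zeta)|\mid\zeta]$. Each exceeds four times its mean with probability at most $1/4$. Fix a value of $\zeta$ at which none does, and let $U$ have the corresponding conditional law.
\end{proof}

All the objects chosen so far are independent of the dataset and of $n$.

\section{Sampling from the Balanced Terrace Distribution}
Algorithm~\ref{alg:thin} starts with weight $1$ on every record and moves the weights by a martingale until most of them are zero. It runs in stages $j=0,\dots,J$ of ten rounds each. A round $t$ in stage $j$ has \emph{cap} $k_t=8^j$ and \emph{gain} $q_t=2^{J-j}$. Summing geometric series gives
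\begin{equation}\label{eq:sums}
\sum_t\frac1{q_t}\le20,\qquad\sum_tq_tk_t\le\frac{40k}3,\qquad\sum_tq_t^2k_t\le20k .
\end{equation}

Each round draws random signs, observes their weighted sum through noise, and draws a second set of signs from the posterior. Both sets explain the same observation, so their difference barely moves the total. Because the observation is noisy, their difference still moves each individual weight almost at random.

\begin{algorithm}[h]
\caption{Balanced deletion followed by dummy records.}\label{alg:thin}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $S=(x_1,\dots,x_n)$, $n\ge0$. Set $w_i=1$ for all $i$.
\FOR{each round $t$, in order}
\STATE Set $b_i=\min(w_i,k_t)$. For $r\in\{\pm1\}^n$ write $A(r)=q_t\sum_ir_ib_i\hat x_i$.
\STATE Draw $r$ uniformly from $\{\pm1\}^n$, draw $G\sim g$ independently, and set $z=A(r)+G$.
\STATE Draw $r'\in\{\pm1\}^n$ with probability proportional to $g(z-A(r'))$.
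\STATE Replace each $w_i$ by $w_i+b_i(r_i-r_i')/2$.
\ENDFOR
\STATE \textbf{Output:} $Y=\sum_iw_i\hat x_i+U$, where $U\sim h$ is independent.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Balance]\label{lem:balance}
The output of Algorithm~\ref{alg:thin} lies in $\cone$, and
$$
EY=\sum_i\hat x_i+\mu,\qquad\err(Y-EY)\le48\hat\sigma,\qquad E|\tau(Y-EY)|\le\frac{96}\delta .
$$
\end{lemma}
\begin{proof}
The weights remain nonnegative integers, so $Y\in\cone$. Condition on everything before round $t$. Given $z$, the vectors $r$ and $r'$ have the same distribution, so $(r',z)$ has the same law as $(r,z)$. It follows that $E(r-r')=0$, and that $G'=z-A(r')$ has density $g$. The round changes $\sum_iw_i\hat x_i$ by
$$
\frac{A(r)-A(r')}{2q_t}=\frac{G'-G}{2q_t}.
$$
This vector has mean zero and error at most $2\hat\sigma/q_t$. Its counting coordinate has mean absolute value at most $4/(\delta q_t)$. By \eqref{eq:sums}, all rounds together contribute at most $40\hat\sigma$ and $80/\delta$. Now add the bounds of Lemma~\ref{lem:dummy}.
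\end{proof}

The vector $Y$ is the total of a weighted dataset, but the weight $\tau(Y)$ is unbounded. Algorithm~\ref{alg:fold} cuts off the excess weight and restores it, in expectation, through one independent draw of fixed weight. Let $p_S$ be the density of $Y$. Write $\mu=(\mu_0,\mu')$, and write a nonzero $y\in\cone$ as $(\tau(y),\tau(y)u(y))$ with $u(y)\in K$. Set
$$
B=n+\mu_0=E\tau(Y),\qquad L=\frac{96}\delta,\qquad\nu_S(dy)=\frac{(\tau(y)-B)_+}{L}\,p_S(y)\,dy .
$$
The total mass of $\nu_S$ is $\pi_S=E|\tau(Y)-B|/(2L)$, which is at most $1/2$ by Lemma~\ref{lem:balance}.

\begin{algorithm}[h]
\caption{The balanced Terrace mechanism.}\label{alg:fold}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $S=(x_1,\dots,x_n)$, $n\ge1$.
\STATE Draw $Y$ by Algorithm~\ref{alg:thin}, and set $V_1=\min(\tau(Y),B)\,u(Y)$.
\STATE Independently, with probability $\pi_S$, draw $Y'\sim\nu_S/\pi_S$ and set $V_2=L\,u(Y')$. Otherwise set $V_2=0$.
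\STATE \textbf{Output:} $\M(S)=(V_1+V_2-\mu')/n$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Bias and Margin]\label{th:margin}
The balanced Terrace mechanism is unbiased and has margin at most $1+Cd/(\epsilon n)$.
\end{theorem}
\begin{proof}
By construction, $EV_2=E[(\tau(Y)-B)_+u(Y)]$. Hence $E(V_1+V_2)=E[\tau(Y)u(Y)]=\sum_ix_i+\mu'$. Since $0\in K$, we have $V_1\in BK$ and $V_2\in LK$. The margin is therefore
$$
\frac{B+L}n\le1+\frac{4d+100}{\delta n}.\qedhere
$$
\end{proof}

\section{Privacy of the Balanced Terrace Mechanism}
We will show that the weight of one record behaves almost like a fair walk, even given everything that happened to the other records. The \emph{fair walk} starts at $w=1$. In round $t$ it moves by $\min(w,k_t)(\rho_t-\rho_t')/2$, where all the $\rho_t,\rho_t'$ are independent uniform signs. We write $P_0$ and $E_0$ for its law and expectation.

\begin{lemma}[Fair Walk]\label{lem:walk}
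At all times $E_0w=1$. The final weight satisfies $w\le13k$ and $P_0(w>0)\le2/k$.
\end{lemma}
\begin{proof}
The walk is a martingale, and $w\le1+\sum_tk_t\le1+80k/7\le13k$. Let $s=P_0(w>0)$ before round $t$. A weight in $(0,k_t]$ becomes zero with probability $1/4$, zero is absorbing, and $P_0(w>k_t)\le1/k_t$. So the round replaces $s$ by at most $3s/4+1/(4k_t)$. As $(3/4)^{10}<1/16$, stage $j$ replaces $s$ by at most $s/16+8^{-j}$. By induction, $s\le2\cdot8^{-j}$ after stage $j$.
\end{proof}

Let $S$ be a dataset of any size $n\ge0$, and let $S^+$ be $S$ with one more record $x$. For a run of Algorithm~\ref{alg:thin} on either dataset, let the \emph{history} $H$ list, for every round, the vector $z$ and the signs $r_i,r_i'$ of the records of $S$. The history determines the weights of those records at all times. Let $P_S(H)>0$ be its density under $S$.

\begin{lemma}[Hiding One Record]\label{lem:hide}
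Under $S^+$, the joint density of $H$ and the final weight $w$ of $x$ is $P_S(H)Q_w(H)$, where for every $H$
$$
|Q_0(H)-1|\le\frac6k,\qquad\sum_{w\ge1}Q_w(H)\le\frac6k,\qquad Q_w(H)=0\ \text{ for }w>13k .
$$
\end{lemma}
\begin{proof}
We begin with two properties of $g$. Let $v=j\hat x$ for an integer $j\ge0$, let $\gamma=j\delta$, and let $T$ be translation by $v$. By \eqref{eq:f}, $|(T^{\pm1}-1)f|\le(e^\gamma-1)f$. Also
$$
(T+T^{-1}-2)g=-\big((T-1)f\big)*\big((T^{-1}-1)f\big).
$$
Thus, for all $z$,
\begin{equation}\label{eq:g}
e^{-\gamma}\le\frac{g(z\pm v)}{g(z)}\le e^\gamma,\qquad
\left|\frac{g(z+v)+g(z-v)}{2g(z)}-1\right|\le(e^\gamma-1)^2 .
\end{equation}
Both bounds also hold for any mixture of translates of $g$.

Consider round $t$. Let $A(\cdot)$ be formed from the records of $S$ only, and put $\bar g(z)=2^{-n}\sum_rg(z-A(r))$. Under $S$, the density of $(z,r,r')$ given the past is
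$$
4^{-n}\,\frac{g(z-A(r))\,g(z-A(r'))}{\bar g(z)} .
$$
Under $S^+$, let $\rho_t,\rho_t'$ be the two signs of $x$. Let $b_t$ be its step size, which is determined by its earlier signs, and put $v=q_tb_t\hat x$. The density of $(z,r,r',\rho_t,\rho_t')$ given the past is the expression above multiplied by $\ell_t/4$, where
$$
\ell_t=\frac{g(z-A(r)-\rho_tv)}{g(z-A(r))}\cdot
\frac{g(z-A(r')-\rho_t'v)}{g(z-A(r'))}\cdot
\frac{2\bar g(z)}{\bar g(z-v)+\bar g(z+v)} .
$$
Now fix the whole history $H$. Put $\Lambda_t=\prod_{s\le t}\ell_s$, and let $\Lambda$ be the product over all rounds. These are functions of the signs of $x$ alone. Summing over those signs gives
$$
Q_w(H)=E_0\big[\Lambda\,\mathbf 1[\text{the final weight is }w]\big].
$$

Let $\gamma_t=\delta q_tb_t\le1/40$. The first bound in \eqref{eq:g} gives $\ell_t\le e^{3\gamma_t}$, and \eqref{eq:sums} gives $\sum_t\gamma_t\le1/3$. Hence $\Lambda_t\le e$ for all $t$. By Lemma~\ref{lem:walk}, $Q_w=0$ for $w>13k$, and
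$$
\sum_{w\ge1}Q_w\le2e/k .
$$

When $\ell_t$ is averaged over $\rho_t$ and $\rho_t'$, the first-order terms cancel. By the second bound in \eqref{eq:g}, the average has the form $\alpha_1\alpha_2/\alpha_3$ with $|\alpha_i-1|\le(e^{\gamma_t}-1)^2$. Since $\gamma_t\le1/40$, it is within $4\gamma_t^2$ of $1$. Therefore
$$
|E_0\Lambda_t-E_0\Lambda_{t-1}|\le4e\,E_0\gamma_t^2 .
$$
The step size is at most both $k_t$ and the current weight, whose mean is $1$, so $E_0b_t^2\le k_t$. Summing over $t$ and using \eqref{eq:sums},
$$
\Big|\sum_{w\ge0}Q_w-1\Big|=|E_0\Lambda-1|\le4e\,\delta^2\sum_tq_t^2k_t\le80e\,\delta^2k=\frac e{20k}.
$$
Finally, $|Q_0-1|\le(2e+e/20)/k<6/k$.
\end{proof}

\begin{theorem}[Privacy of the Balanced Mechanism]\label{th:privacy}
Algorithm~\ref{alg:thin} is $(\epsilon/4)$-DP with respect to adding or removing a record. The balanced Terrace mechanism is $\epsilon$-DP.
\end{theorem}
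\begin{proof}
Let $s_H$ be the final weighted total of the records of $S$. Then
$$
p_S(y)=\int P_S(H)\,h(y-s_H)\,dH,\qquad
p_{S^+}(y)=\int P_S(H)\sum_wQ_w(H)\,h(y-s_H-w\hat x)\,dH .
$$
For $w\le13k$, \eqref{eq:h} gives $h(y-s_H-w\hat x)\le e^{26/40}h(y-s_H)\le2h(y-s_H)$. We use this for an upper bound, and keep only the term $w=0$ for a lower bound. Lemma~\ref{lem:hide} yields
$$
(1-6/k)\,p_S\le p_{S^+}\le(1+18/k)\,p_S .
$$
As $k\ge72/\epsilon$, both factors lie in $[e^{-\epsilon/4},e^{\epsilon/4}]$. The algorithm treats the records symmetrically, so this proves the first claim.

For neighbors $S,S'$ of the same size it follows that $p_S\le e^{\epsilon/2}p_{S'}$. The numbers $B$ and $L$ are the same for both. Hence $V_1$ is $(\epsilon/2)$-DP, and $\nu_S\le e^{\epsilon/2}\nu_{S'}$. For the remaining branch of $V_2$, we use $\pi_S\ge e^{-\epsilon/2}\pi_{S'}$ and $\pi_{S'}\le1-\pi_{S'}$ to get
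$$
1-\pi_S\le1-\pi_{S'}+(1-e^{-\epsilon/2})\pi_{S'}\le e^{\epsilon/2}(1-\pi_{S'}).
$$
So $V_2$ is $(\epsilon/2)$-DP as well. The output is a fixed function of the independent pair $(V_1,V_2)$.
\end{proof}

\section{Efficiency Implications of the Balanced Terrace Mechanism}
We can now state the main result.

\begin{theorem}[Matching Any Additive Noise]\label{th:main}
There is a universal constant $C$ with the following property. Let $\X\subset\R^d$ be any compact domain, let $\|\cdot\|$ be any norm, and let $1\le p<\infty$, $n\ge1$ and $0<\epsilon\le1$. For every $\epsilon$-noise $Z$ of finite error, there is an unbiased $\epsilon$-DP mechanism with
$$
\text{margin}\ \le\ 1+\frac{Cd}{\epsilon n}\qquad\text{and}\qquad\text{error}\ \le\ \frac{C\err(Z)}n .
$$
\end{theorem}
\begin{proof}
By Theorems~\ref{th:margin} and~\ref{th:privacy}, only the error remains. We have
$$
n(\M(S)-\bar x)=\big(\tau(Y)u(Y)-E[\tau(Y)u(Y)]\big)-(\tau(Y)-B)_+u(Y)+V_2 .
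$$
Every point of $K$ has norm at most $\Delta$, and $B=E\tau(Y)$. So the right side has norm at most $\|Y-EY\|+L\Delta$. By Lemma~\ref{lem:balance}, its error is at most $48\hat\sigma+96\Delta/\delta$. This is at most $C\sigma$ by \eqref{eq:sigma} and Lemma~\ref{lem:noise}(a).
\end{proof}

The bound $\epsilon\le1$ can be replaced by any fixed bound $\epsilon\le\epsilon_0$, with $C$ depending on $\epsilon_0$. Indeed, each step in Lemma~\ref{lem:noise}(b) multiplies the budget by at most $1-1/(1+e^{2\epsilon_0})$, so a bounded number of steps reduces to $\epsilon=1$.

The synthetic data statement of the Introduction concerns Algorithm~\ref{alg:thin} alone. Its output $Y$ and the public vector $\mu$ both lie in $\cone$. By Carath\'eodory's theorem, each is the total of at most $d+1$ records of $\X$ with nonnegative weights. Lemmas~\ref{lem:dummy} and~\ref{lem:balance} and Theorem~\ref{th:privacy} then give the stated weight, mean, error and privacy, without $n$ being public.

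It remains to see that additive noise is the right benchmark. The reduction to additive noise is a known averaging argument (compare \cite{bhaskara,staircase}), and we include it in the form we need.

\begin{theorem}[Optimality on Every Domain]\label{th:opt}
Fix $\X$, the norm, $p$ and $\epsilon\le1$. Let $R_n$ be the infimum of the error over all $\epsilon$-DP mechanisms on $\X^n$, with no restriction on bias or range. For all sufficiently large $n$, there is an unbiased $\epsilon$-DP mechanism with margin at most $1+Cd/(\epsilon n)$ and error at most $CR_n$, where $C$ is universal.
\end{theorem}
\begin{proof}
Let $\sigma^*$ be the infimum of $\err(Z)$ over $\epsilon$-noises. It is finite, and it is positive by Lemma~\ref{lem:noise}(a). By Theorem~\ref{th:main}, it suffices to show that $\liminf nR_n\ge\sigma^*$.

Suppose that $\epsilon$-DP mechanisms $\M_n$ have error at most $s/n$ for infinitely many $n$. By shuffling the input, we may assume that they ignore the order of the records. Let $x^{(0)},x^{(1)},\dots$ be a dense sequence in $\X$, and let $l=\lfloor\sqrt n\rfloor$. Draw counts $n_1,\dots,n_l$ independently and uniformly from $\{0,\dots,l\}$. Let $S$ contain $n_i$ copies of $x^{(i)}$ for each $i$, and fill it up with copies of $x^{(0)}$. Put $W_n=n(\M_n(S)-\bar x)$.

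Fix $i,j\le l$ and let $v=x^{(i)}-x^{(j)}$. Replacing one $x^{(i)}$ by $x^{(j)}$ lowers $n\bar x$ by $v$ and translates the vector of counts. That vector stays in its box except with probability at most $2/(l+1)$. Privacy therefore gives, for continuous $\varphi:\R^d\to[0,1]$,
$$
E\varphi(W_n+v)\le e^\epsilon E\varphi(W_n)+\frac2{l+1}.
$$
Since $\err(W_n)\le s$, a subsequence converges in distribution to some $W$ with $\err(W)\le s$. In the limit, $E\varphi(W+v)\le e^\epsilon E\varphi(W)$ for a dense set of $v\in\X-\X$, and by continuity for all of them. So $W$ is an $\epsilon$-noise, and $s\ge\sigma^*$.
\end{proof}

\section{Lower Bounds and Comparisons}
The order of the margin cannot be improved in general, even by a mechanism with arbitrarily large error.

\begin{theorem}[Necessary Margin]\label{th:lower}
For every $n\ge1$, the margin $m$ of an unbiased $\epsilon$-DP mechanism satisfies the following bounds.
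\begin{enumerate}
\item[(a)] On every domain, $m\ge1+2/(n\theta)$.
\item[(b)] On $\X=\{\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$, $m\ge1+2(d-1)/(n\theta)$.
\item[(c)] For every $0<\epsilon\le d$, there is a domain in $\R^d$ on which $m\ge1+d/(500\epsilon n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $Y\in K$, $c\in K$ and $a=n(m-1)$ be as in Lemma~\ref{lem:range}. The variable $Y$ is $\epsilon$-DP.

(a) Take an affine function $\varphi$ with $\varphi(K)=[0,1]$. Replacing it by $1-\varphi$ if needed, assume that $\varphi(c)\le1/2$. Compare a dataset on which $\varphi=0$ with a neighbor that has one record with $\varphi=1$. Privacy and \eqref{eq:shrink} give $1+a\varphi(c)\le e^\epsilon a\varphi(c)$. Hence $a\ge2/\theta$.

(b) By symmetry assume that $c_1\ge0$. Let $S$ consist of $n$ copies of $\mathbf e_1$. For $j\ge2$, let $S_\pm$ replace its last record by $\pm\mathbf e_j$. These three datasets are pairwise neighbors. The densities of $Y$ with respect to a common measure therefore satisfy $|p_{S_+}-p_{S_-}|\le\theta\min(p_S,p_{S_+},p_{S_-})\le\theta p_S$. Thus
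$$
\frac2{n+a}=E_{S_+}Y_j-E_{S_-}Y_j\le\theta\,E_S|Y_j| .
$$
On the other hand, $\sum_{j\ge2}E_S|Y_j|\le1-E_SY_1\le a/(n+a)$. Summing over $j$ gives $a\ge2(d-1)/\theta$.

(c) For $\epsilon\le4$ we have $\theta\le14\epsilon$, and (a) and (b) together give $a\ge d/\theta$. Suppose now that $4\le\epsilon\le d$. Let $l=\lceil\epsilon/2\rceil+1$ and $R=\lfloor d/(l+1)\rfloor$. Then $l+1\le\min(d,2\epsilon)$, so $R\ge d/(4\epsilon)$. With $|\cdot|$ the Euclidean norm on $\R^l$, take
$$
\X=K=\Big\{(s_1,z_1,\dots,s_R,z_R):|z_j|\le s_j,\ \sum_js_j\le1\Big\}\times[0,1]^{d-R(l+1)} .
$$
Choose a block $j$ with $s_j(c)\le1/R$, and put $\alpha=a\,s_j(c)\le a/R$. Let $(s,z)$ be block $j$ of $(n+a)Y$, so that $|z|\le s$. Let $S_0$ consist of $n$ zeros. For a unit vector $u\in\R^l$, let $S_u$ replace one of them by the point whose only nonzero block is $(s_j,z_j)=(1,u)$. By \eqref{eq:shrink},
$$
E_{S_0}s=\alpha,\qquad E_{S_u}s=1+\alpha,\qquad E_{S_u}\langle u,z\rangle=1+a\langle u,z_j(c)\rangle .
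$$

Let $u$ be uniform on the sphere, and let $\gamma=\sqrt{1-e^{-4}}$. The variable $1-u_1^2$ has law $\mathrm{Beta}(\frac{l-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{l-1}2,1)$. Hence
$$
P(u_1>\gamma)\le(1-\gamma^2)^{(l-1)/2}\le e^{-\epsilon}.
$$
So for fixed $|z|\le s$, the average over $u$ of $(\langle u,z\rangle-\gamma s)_+$ is at most $e^{-\epsilon}(1-\gamma)s$. Privacy gives
$$
E_{S_u}\big(\langle u,z\rangle-\gamma s\big)\le e^\epsilon E_{S_0}\big(\langle u,z\rangle-\gamma s\big)_+ .
$$
Averaging over $u$, we obtain $1-\gamma(1+\alpha)\le(1-\gamma)\alpha$. Thus $\alpha\ge1-\gamma\ge e^{-4}/2$, and $a\ge R\alpha\ge d/(8e^4\epsilon)>d/(500\epsilon)$.
\end{proof}

Theorems~\ref{th:plain} and~\ref{th:lower} show that, for all $n\ge1$ and $0<\epsilon\le d$, the best margin on the worst $d$-dimensional domain is
$$
1+\Theta\Big(\frac d{\epsilon n}\Big).
$$
For $n=1$ this resembles the rate for approximating centered convex bodies by polytopes~\cite{huang}, with $\epsilon$ in place of the logarithm of the number of vertices. Table~\ref{tab:comp} compares the balanced mechanism with the standard alternatives.

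\begin{table}[h]
\centering
\caption{Mechanisms for the mean of $n$ records, for $\epsilon\le1$ and $p=2$. Here $\sigma$ is the error of any $\epsilon$-noise of mean zero.}\label{tab:comp}
\begin{tabular}{lccc}
\hline
Mechanism & Unbiased & Margin & Error\\
\hline
Additive noise & yes & $\infty$ & $\sigma/n$\\
Additive noise projected onto $K$ & no & $1$ & $\le2\sigma/n$\\
Average of Podium reports (interval) & yes & $\Theta(1/\epsilon)$ & $\Theta(\Delta/(\epsilon\sqrt n))$\\
Balanced Terrace & yes & $1+O(d/(\epsilon n))$ & $O(\sigma/n)$\\
\hline
\end{tabular}
\end{table}

\section{Discussion}
The Podium mechanism showed that one bounded number can be released privately with finite support and no bias. The Terrace mechanisms extend this to every collection of bounded linear statistics and every sample size. The output range exceeds the input range by the worst-case optimal amount, and for $\epsilon\le1$ the error is within a constant factor of the best additive noise.

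By Lemma~\ref{lem:range}, the two ranges can also be made exactly equal, at the cost of a public shrinkage equivalent to $O(d/\epsilon)$ dummy records. Our error bounds apply after this shrinkage has been undone. The shrinkage itself may exceed the noise, so there is no conflict with the lower bounds for microdata in~\cite{abowd}.

The plain mechanism needs only a random subset and a uniform point of $K$. The balanced mechanism is an existence result: its constants are large, and we do not claim that its posterior draws can be made in polynomial time. An efficient version is the most useful next step. It also remains to find the optimal margin of each individual domain, and the exact worst-case constant in the high-privacy regime, which for large $d$ lies between $2$ and $e$.

\end{document}
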